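# HOW MUCH UNDERSMOOTHING MAKES A SIEVE INSTRUMENTAL VARIABLES ESTIMATOR NORMAL AT ALMOST EVERY POINT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence band of Horowitz and Lee (2010) is built on the assertion that the closed-form sieve instrumental variables estimator is asymptotically normal at almost every point once its standard error dominates the $L_2$ bound on its bias. We find the factor by which it must dominate in mildly ill-posed models. Let $J$ be the sieve dimension, and let $\gamma$, bounded away from $\pi/2$, bound the angle between the first-stage conditional means and the span of the instruments. Under $L_2$ conditions on the operator and standard conditions on the basis and the errors, a factor of order $\sum_{j\le J}j^{\gamma/\pi-1}$ suffices, with or without overidentification. This is of order $\log J$ if $\gamma=O(1/\log J)$, and $J^{\gamma/\pi}$ for fixed $\gamma>0$. If the degree of ill-posedness exceeds one, the smoothness is an integer, and $J$ passes through all large integers, no factor of smaller order suffices. We construct models, with the cosine basis, in which the coverage of the confidence interval at *every* point tends to zero along a subsequence. One of them satisfies the assumptions of Horowitz and Lee. Coverage averaged over a random grid is unaffected. The main tool is a sharp Menshov–Rademacher inequality for two-stage least squares projections.

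**JEL Classification Codes:** C13, C14, C26.

**Key words:** Almost everywhere convergence, instrumental variables, maximal inequality, sieve estimator, undersmoothing.

## 1. Introduction

We study pointwise inference on the function $g$ in the model

$$Y=g(X)+U,\qquad E(U\mid W)=0. \tag{1.1}$$

The regressor $X\in[0,1]$ may be endogenous, $W$ is an instrument, and $n$ independent copies of $(Y,X,W)$ are observed. The function $g$ has Sobolev smoothness $s$, and the problem is mildly ill-posed of degree $r$. A sieve estimator with $J_n$ terms then has an $L_2$ bias of order at most $J_n^{-s}$ and a standard error of order $J_n^{r}(J_n/n)^{1/2}$. We call the ratio

$$u_n:=J_n^{r+s+1/2}n^{-1/2} \tag{1.2}$$

the undersmoothing factor.

Estimators of $g$ are due to Newey and Powell (2003), Hall and Horowitz (2005), and Blundell, Chen, and Kristensen (2007), among others. Horowitz and Lee (2010), hereafter HL, form a confidence band by interpolating joint intervals on a random grid. Their Theorem 3.1 asserts asymptotic normality at almost every grid, using $L_2$ conditions on the operator and only $u_n\to\infty$. (All references to HL are to the 2010 working paper.) Later work assumes more. Chen and Pouzo (2015) assume that the bias of the functional of interest is negligible. Chen and Christensen (2018) and Chen, Christensen, and Kankanala (2025) use Hölder smoothness and a sup-norm stability condition on the two-stage least squares (2SLS) projection. With $L_2$ conditions alone, the usual route bounds the supremum of a sieve function by $CJ_n^{1/2}$ times its $L_2$ norm. That route needs $u_n$ of order at least $J_n^{1/2}$.

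This paper finds the exact requirement. Let $\gamma$ bound the angle between $E[v(X)\mid W]$ and the span of the instrument functions, for $v$ in the sieve. Under the assumptions of Section 3, normality holds at almost every point if $u_n$ is at least of order

$$\Lambda(J_n,\gamma),\qquad\text{where}\quad \Lambda(N,\gamma):=\sum_{j=1}^N j^{\gamma/\pi-1}. \tag{1.3}$$

Conversely, let $r>1$, let $s$ be an integer, and let $J_n$ take all large integer values. If $u_n$ is of smaller order than (1.3), there is a model in which normality fails at every point. The case $\gamma=0$ is a counterexample to HL's Theorem 3.1 for the closed-form estimator that their proofs analyze. For fixed $\gamma>0$, even undersmoothing by a power of $n$ can fail everywhere.

The difficulty is that a bias that is small in $L_2$ may be large on a short interval. As $J_n$ increases, the interval can sweep repeatedly across $[0,1]$. In our example the series expansion of $g$ converges uniformly at the rate $o(J^{-s})$, so the sweeping is created by the instrumental variables step. At a given large $n$ it affects only a small fraction of points. Accordingly, we show that no extra undersmoothing is needed if coverage is averaged over a random grid, or if $J_n$ is restricted to powers of two.

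For orthogonal series, the factor $\log N$ and its sharpness are the classical theorems of Menshov and Rademacher (Kashin and Saakyan 1989). Power-type norm bounds for non-orthogonal bases go back to McCarthy and Schwartz (1965) and Gurariĭ and Gurariĭ (1971). Examples based on the weights of Babenko (1948) appear in Spijker, Tracogna, and Welfert (2003) and Nikolski (2014). Our upper bound uses a matrix form of the argument of Helson and Szegő (1960), the distance formula of Arveson (1975), and the logarithmic bound for triangular truncation (see Kahan 1973). Our example combines Babenko's weight with Menshov's idea of a moving peak. We claim no priority for these tools or for norm estimates for bases. The contributions are the inequality for 2SLS, a matching example that is uniform in $\gamma$, and their consequences for inference.

Section 2 defines the estimator. Section 3 gives the sufficient condition, and Section 4 shows that it cannot be improved. Section 5 states the maximal inequality. Section 6 concludes, and the appendix contains the proofs.

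## 2. The Sieve Two-Stage Least Squares Estimator

Write $\|\cdot\|$ for the norm of $L_2[0,1]$, and also for Euclidean and operator norms. Write $\|\cdot\|_W$ for the $L_2$ norm under the law of $W$, and $\mathbb E_n$ for the sample mean. Define $Tv:=E[v(X)\mid W]$.

Let $\psi_0,\psi_1,\ldots$ be an orthonormal basis of $L_2[0,1]$. Let $V_J$ be the span of its first $J$ elements, and let $P_J$ be the orthogonal projection on $V_J$. The instruments used with $V_J$ span a space $B_J$ of functions of $W$. These spaces increase with $J$, and $J\le\dim B_J\le CJ$. Let $Q_J$ be the projection on $B_J$ that is orthogonal for $\|\cdot\|_W$.

Put $\psi=(\psi_0,\ldots,\psi_{J-1})'$, and let the vector $b$ list a $\|\cdot\|_W$-orthonormal basis of $B_J$. With $J=J_n$, define

$$S=E[b(W)\psi(X)'],\qquad \hat S=\mathbb E_n[b(W)\psi(X)'],\qquad \hat G=\mathbb E_n[b(W)b(W)'],$$

$$\phi_x=S(S'S)^{-1}\psi(x),\qquad \hat\phi_x=\hat G^{-1}\hat S(\hat S'\hat G^{-1}\hat S)^{-1}\psi(x).$$

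The estimator and its estimated variance are

$$\hat g_n(x)=\hat\phi_x'\,\mathbb E_n[b(W)Y],\qquad s_n^2(x)=n^{-1}\mathbb E_n\big[(Y-\hat g_n(X))^2(\hat\phi_x'b(W))^2\big]. \tag{2.1}$$

Neither depends on the basis chosen for $B_J$. Also define

$$\sigma_n^2(x)=n^{-1}E[U^2(\phi_x'b(W))^2],\qquad t_n(x)=\frac{\hat g_n(x)-g(x)}{s_n(x)}.$$

The population counterpart of $\hat g_n$ is

$$g_J:=\arg\min_{v\in V_J}\|Q_JT(g-v)\|_W. \tag{2.2}$$

When $B_J=V_J$, the quantities $\hat g_n$, $\sigma_n^2$ and $s_n^2$ are those in HL's equations (2.5), (3.4) and (3.6). HL introduce their estimator with a Sobolev-norm constraint and then work with this closed form. All our statements concern the closed form.

## 3. Asymptotic Normality at Almost Every Point

Throughout, $c$ and $C$ are positive constants whose values may change from line to line.

**Assumption 3.1.** *(1) $X$ has a bounded density. (2) $E(U^2\mid W)\ge c$ and $E(U^4\mid W)\le C$. (3) $\sup_x\|\psi(x)\|^2\le CJ$ and $\sup_w\|b(w)\|^2\le CJ$ for all $J$. (4) $\liminf_J J^{-1}\|\psi(x)\|^2>0$ for every $x$.*

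**Assumption 3.2.** *For some $r\ge0$ and all $J\geq 1$, $\|Tv\|_W\ge cJ^{-r}\|v\|$ on $V_J$, and $\|Tv\|_W\le CJ^{-r}\|v\|$ on $V_J^\perp$.*

**Assumption 3.3.** *$\sum_j j^{2s}\langle g,\psi_j\rangle^2<\infty$ for some $s>1/2$.*

The conditions on $\psi$ hold for the cosine basis $\psi_0=1$, $\psi_j(x)=\sqrt2\cos\pi jx$. Assumption 3.2 describes mild ill-posedness in terms of $L_2$ norms only.

Define the angle $\theta_J\in[0,\pi/2]$ by

$$\cos\theta_J:=\inf_{0\ne v\in V_J}\frac{\|Q_JTv\|_W}{\|Tv\|_W}. \tag{3.1}$$

Thus $\cos^2\theta_J$ is the smallest uncentered $R^2$ in a regression of a first-stage conditional mean on the instrument functions. Let $\mathcal J_m$ be the set of values that the sequence $(J_n)$ takes in $(4^m,4^{m+1}]$, and let $N_m$ be their number.

**Assumption 3.4.** *There are numbers $0\le\gamma_m\le\bar\gamma<\pi/2$ such that $\theta_J\le\gamma_m$ for $J\in\mathcal J_m$.*

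When $W$ is uniform, HL's condition (3.2) implies $\theta_J=O(J^{-s})$. The corresponding condition of Chen and Christensen (2018) implies $\theta_J\to0$. Assumption 3.4 does not require the angle to vanish.

**Assumption 3.5.** *$J_n\to\infty$ and $J_n^{2r+2}/n\to0$.*

The rate condition is HL's Assumption 3.4(2). Finally, put

$$\Lambda_n:=\Lambda(N_m,\gamma_m)\quad\text{when }J_n\in\mathcal J_m.$$

For points $x_1,\ldots,x_L$, let $\Sigma_n$ be the correlation matrix of the variables $U\phi_{x_l}'b(W)$. Let $\Delta_n(x_1,\ldots,x_L)$ be the bounded Lipschitz distance between the law of $(t_n(x_l))_{l\le L}$ and $\mathbf N(0,\Sigma_n)$.

**Theorem 3.1.** *Let Assumptions 3.1–3.5 hold, and fix $L$.*

*(1) If $\liminf_n u_n/\Lambda_n>0$, there is a set of Lebesgue measure zero such that $\Delta_n(x_1,\ldots,x_L)\to0$ whenever all the points lie outside it. In particular, $t_n(x)\to_d\mathbf N(0,1)$ for almost every $x$.*

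*(2) Suppose only that $u_n\to\infty$. If the points are drawn independently of the data from fixed distributions with densities, then $\Delta_n(x_1,\ldots,x_L)\to0$ in probability.*

*Remark 1.* If $J_n$ takes all large integer values, then $N_m=3\cdot4^m$ eventually, and $\Lambda_n$ has the order (1.3). If $J_n$ is always a power of two, then $\Lambda_n\le2$.

*Remark 2.* HL use the operator $Av=f_WTv$ and Lebesgue norms. Suppose that $B_J=V_J$ and that the density $f_W$ on $[0,1]$ is bounded and bounded away from zero. Then the angle may instead be computed from $\|P_JAv\|/\|Av\|$. Indeed, the numerator and denominator are comparable to those in (3.1), which is all that Lemma A.1 needs. Also $g_J$ minimizes $\|P_JA(g-v)\|$, so the proof of Theorem 5.2 applies with $A$ in place of $T$.

## 4. Failure of Normality at Every Point

**Theorem 4.1.** *Let $r>1$, let $s\ge1$ and $\nu\ge1$ be integers, and let $(\gamma_m)$ be any sequence in $[0,\bar\gamma]$ with $\bar\gamma<\pi/2$. Use the cosine basis and $B_J=V_{\nu J}$. Suppose that $(J_n)$ satisfies Assumption 3.5, takes all large integer values, and has $u_n/\Lambda_n\to0$. Then there are a density $f_{XW}$ on $[0,1]^2$ and a function $g$ for which the following hold, for every error $U$ satisfying (1.1) and Assumption 3.1(2).*

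*(1) Assumptions 3.1–3.4 are satisfied.*

*(2) $f_{XW}$ has uniform marginals, takes values in $[1/2,3/2]$, and has bounded derivatives of all orders less than $r-1$.*

*(3) $g\in C^s[0,1]$ and $\sup_x|g(x)-P_Jg(x)|=o(J^{-s})$.*

*(4) For every $x\in[0,1]$, there is a subsequence along which $|t_n(x)|\to_p\infty$.*

Since $s_n(x)/\sigma_n(x)\to_p1$, part (4) also holds with the true standard error. It implies that, for every fixed grid and any critical values $z_n=O_p(1)$,

$$\liminf_{n\to\infty}P\Big\{\max_{l\le L}|t_n(x_l)|\le z_n\Big\}=0.$$

Call a rule $(J_n)$ *valid* if $t_n(x)\to_d\mathbf N(0,1)$ for almost every $x$ in every model satisfying Assumptions 3.1–3.4 with the given $r$, $s$ and $(\gamma_m)$. Substituting in (1.2) and (1.3) gives the following.

**Corollary 4.2.** *Let $r>1$ and let $s\ge1$ be an integer.*

*(1) Let $\gamma_m=\gamma\in(0,\pi/2)$ and $J_n=\lfloor n^\eta\rfloor$, where $0<\eta<1/(2r+2)$. The rule is valid if and only if*

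$$\eta\ge\frac1{2r+2s+1-2\gamma/\pi}.$$

*(2) Let $\gamma_m=O(1/m)$ and $J_n=\lfloor(n\log^an)^{1/(2r+2s+1)}\rfloor$. The rule is valid if and only if $a\ge2$.*

*Remark 3.* Take $\gamma_m=0$, $\nu=1$, $r>s+1$, an independent standard normal $U$, and the rule in part (2) with $0<a<2$. The resulting model satisfies HL's Assumptions 3.1–3.6.

- Their Assumptions 3.1 and 3.2 hold, with $s$ derivatives of the density. The operator $A=T$ constructed below is injective, and $\|A-P_JAP_J\|=O(J^{-r})$.
- The left side of their condition (3.2) is zero, because $A$ maps each $V_J$ into itself. The range condition in their Assumption 3.3 must be read as a condition on the image of the unit ball, since a nonzero linear space is unbounded. So read, it holds for a large enough Sobolev radius.
- Their Assumption 3.4 holds because their $\rho_n$ is of order $J_n^r$ and $u_n\asymp\log^{a/2}n$.
- Their Assumption 3.5 holds at every $x$ by Lemma A.1. Their Assumption 3.6 holds with $\delta=2$.

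The shape restrictions used for interpolation do not help. The function $g$ is Lipschitz. Adding a large multiple of $-\cos\pi x$ makes it increasing on any given compact subinterval of $(0,1)$ and leaves the bias unchanged.

*Remark 4.* For $N\geq 2$ and $\kappa=\gamma/\pi>0$, $\Lambda(N,\gamma)\asymp(N^\kappa-1)/\kappa$. So a factor $\log J_n$ remains sufficient when HL's angle bound $O(J^{-s})$ is relaxed to $O(1/\log J)$, but not when $m\gamma_m\to\infty$.

### 4.1. The Construction

We define $T$ separately on each of the orthogonal blocks

$$H_m=\operatorname{span}\{\psi_j:N\le j<4N\},\qquad N=4^m.$$

Let $\lambda>0$ be a small constant. Set $T\psi_0=\psi_0$, and set $T=\lambda N^{-r}I$ on $H_m$ for $m<5$.

Now fix $m\ge5$, put $\kappa=\gamma_m/\pi$, and suppress $m$ where possible. Split $H_m$ into $H^-$, with frequencies below $3N$, and $H^+$, with the remaining ones. Give $H^+$ the orthonormal basis $\epsilon_l=\pm\psi_{3N+l-1}$, $1\le l\le N$, where the signs are the first $N$ terms of the Rudin–Shapiro sequence. Write $(1-z)^\kappa=\sum_{i\ge0}c_iz^i$ and put

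$$e_k=\sum_{l=1}^kc_{k-l}\epsilon_l,\qquad f_k=e_1+\cdots+e_k.$$

Because $c_0=1$, the $e_k$ form a basis of $H^+$. The moving peaks are

$$v_k(x)=N^{1/2-\kappa}\cos(2\pi Nx)\,K(x,2k/N),\qquad K(x,y)=\sum_{j=1}^{N/256}j^{\kappa-1}\cos\pi jx\,\cos\pi jy,$$

for $0\le k\le N$. They belong to $H^-$, and $v_N=v_0$.

Define two operators on $H_m$. The operator $D$ vanishes on $H^-$ and satisfies $De_k=v_k-v_{k-1}$, so $D^2=0$. The orthogonal operator $R$ is the identity on $H^-$ and maps $\operatorname{span}\{e_l:l>k\}$ onto $\operatorname{span}\{\epsilon_l:l>k\}$ for every $k$. It is obtained by Gram–Schmidt orthogonalization of $e_N,\ldots,e_1$, and it equals $I$ if $\kappa=0$. Set

$$T=\lambda N^{-r}R(I-D)\ \text{ on }H_m,\qquad g=\sum_{m\ge5}\alpha_mN^{-s-1/2+\kappa}f_N, \tag{4.1}$$

where the summable weights $\alpha_m\ge0$ are chosen in the proof. If $\nu>1$, follow $T$ by the isometry $\psi_j\mapsto\psi_{\nu j}$. With $B_J=V_{\nu J}$, this changes neither $\theta_J$ nor $g_J$.

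## 5. A Maximal Inequality for Two-Stage Least Squares

The first result limits how much a population 2SLS fit can move as regressors and instruments are added.

**Theorem 5.1.** *Let $\mathcal X_0\subset\cdots\subset\mathcal X_N$ and $\mathcal B_0\subset\cdots\subset\mathcal B_N$ be finite-dimensional subspaces of a real Hilbert space. Let $Q_i$ be the orthogonal projection on $\mathcal B_i$. Suppose that $\|Q_iv\|\ge\|v\|\cos\gamma$ for all $v\in\mathcal X_i$ and all $i$, where $0\le\gamma\le\bar\gamma<\pi/2$. Given $y$, let $\mu_i$ minimize $\|Q_i(y-v)\|$ over $v\in\mathcal X_i$. Then*

$$\sum_{i=1}^N\|\mu_i-\mu_{i-1}\|^2\le CN^{2\gamma/\pi}\|y\|^2,$$

*where $C$ depends only on $\bar\gamma$.*

**Theorem 5.2.** *Let Assumptions 3.2 and 3.4 hold. For every $g\in L_2[0,1]$ and every $m$ with $N_m\ge1$,*

$$\Big\|\max_{J\in\mathcal J_m}|g_J-g|\Big\|\le C\Lambda(N_m,\gamma_m)\,\|g-P_{4^m}g\|.$$

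The same arguments give the form of the Menshov–Rademacher theorem for non-orthogonal bases. The classical theorem is the case $M=1$.

**Corollary 5.3.** *Suppose that the partial sum operators $S_k$ of a Schauder basis of real $L_2[0,1]$ have norms at most $M$. Then*

$$\Big\|\max_{k\le N}|S_kf|\Big\|\le C_M\,\Lambda\big(N,\arccos(1/M)\big)\|f\|.$$

*For each $M\ge1$, this order in $N$ is best possible over such bases.*

## 6. Conclusions

In mildly ill-posed models, the undersmoothing that guarantees almost-everywhere normality of the sieve 2SLS estimator is governed by one angle. When the sieve dimension passes through all large integers, a logarithmic factor suffices if the instruments nearly span the first stage. A factor $J^{\gamma/\pi}$ suffices at a fixed angle $\gamma>0$. For $r>1$ and integer $s$, neither can be reduced. The extra cost disappears if the dimension is increased geometrically or if coverage is averaged over a random grid. Severely ill-posed models and norm-constrained estimators are not covered here.

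## Appendix A. Proofs

We prove the inequalities first, then Theorem 3.1, and then the lower bounds. Constants may depend on $\bar\gamma$ but not on $\gamma$, $m$ or $n$.

**Proof of Theorem 5.1.** We may assume that the space is finite-dimensional. Write $y=\mu_i+w_i+z_i$, where $z_i=Q_i(y-\mu_i)$ and $w_i\perp\mathcal B_i$. The normal equations give $z_i\perp\mathcal X_i$ and $\|Q_i\mu_i\|\le\|y\|$. Hence

$$\|\mu_i\|\le\|y\|/\cos\gamma,\qquad\|w_i\|\le2\|y\|/\cos\gamma. \tag{A.1}$$

The increments $a_i=\mu_i-\mu_{i-1}$ and $b_i=w_i-w_{i-1}$ satisfy

$$a_i\in\mathcal X_i,\qquad b_i\perp\mathcal B_{i-1},\qquad a_i+b_i=z_{i-1}-z_i\in\mathcal B_i\cap\mathcal X_{i-1}^\perp. \tag{A.2}$$

*Step 1: a triangular matrix.* We use the distance formula of Arveson (1975). For increasing orthogonal projections $\Pi_i$ and an operator $M$, the minimum of $\|M-M'\|$ over operators $M'$ that leave the range of every $\Pi_i$ invariant is $\max_i\|(I-\Pi_i)M\Pi_i\|$.

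Apply this to $M(v,w)=(0,v)$ and the subspaces $\mathcal X_i\oplus\mathcal B_i$. The maximum is at most $\sin\gamma$. The lower left block of $M-M'$ is therefore an operator $\Gamma$ with

$$\|\Gamma\|\le\sin\gamma,\qquad(I-\Gamma)\mathcal X_i\subset\mathcal B_i\ \text{ for all }i.$$

Taking real parts of its entries, we may assume that $\Gamma$ is real. Put

$$d_i^2=\|a_i\|^2+\|b_i\|^2+2\langle\Gamma a_i,b_i\rangle\ge(1-\sin\gamma)(\|a_i\|^2+\|b_i\|^2).$$

Discard the indices with $d_i=0$, for which $a_i=b_i=0$, and define

$$F_{ij}=\frac{\langle a_j,a_i\rangle+\langle b_j,b_i\rangle+2\langle\Gamma a_j,b_i\rangle}{d_id_j}.$$

If $i>j$, then $(I-\Gamma)a_j\in\mathcal B_{i-1}$ is orthogonal to $b_i$. The numerator then equals $\langle a_j,a_i+b_i\rangle+\langle a_j+b_j,b_i\rangle$, which is zero by (A.2). So $F$ is upper triangular with unit diagonal.

For a complex vector $\xi$, let $a(\xi)=\sum\xi_ia_i/d_i$, $b(\xi)=\sum\xi_ib_i/d_i$, and $q(\xi)=\|a(\xi)\|^2+\|b(\xi)\|^2$. Then

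$$|\xi^*F\xi-q(\xi)|\le q(\xi)\sin\gamma,\qquad|\xi^*F\zeta|\le3\sqrt{q(\xi)q(\zeta)}. \tag{A.3}$$

In particular, $\xi^*F\xi$ lies in the closed sector $|\arg z|\le\gamma$.

*Step 2: its logarithm.* The matrix $Z=\log F$ is strictly upper triangular. Write $\operatorname{Re}Z=(Z+Z^*)/2$ and $\operatorname{Im}Z=(Z-Z^*)/(2\mathrm i)$.

The matrix $F_+=e^{\mathrm i\gamma}F$ has positive semidefinite imaginary part. Hence $(F_++tI)^{-1}$ has negative semidefinite imaginary part for $t\geq0$. The formula

$$\mathrm i\gamma I+Z=\log F_+=\int_0^\infty\big[(1+t)^{-1}I-(F_++tI)^{-1}\big]dt$$

gives $\operatorname{Im}Z\ge-\gamma I$. The same argument for $e^{-\mathrm i\gamma}F$ gives $\operatorname{Im}Z\le\gamma I$.

Number the retained indices consecutively. By triangularity, $(\operatorname{Re}Z)_{jk}=\mathrm i\operatorname{sgn}(k-j)(\operatorname{Im}Z)_{jk}$. For integers $l$, $\operatorname{sgn}l=\pi^{-1}\int_0^\pi\cot(t/2)\sin lt\,dt$. With $\Omega_t=\operatorname{diag}(e^{\mathrm ikt})$, this yields

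$$\operatorname{Re}Z=\frac1{2\pi}\int_0^\pi\cot(t/2)\big[\Omega_t^*(\operatorname{Im}Z)\Omega_t-\Omega_t(\operatorname{Im}Z)\Omega_t^*\big]dt.$$

Since $\|\Omega_t-I\|\le Nt$, the bracket has norm at most $2\gamma\min(1,2Nt)$. Also $\cot(t/2)\le2/t$. Therefore

$$\|\operatorname{Re}Z\|\le\frac{2\gamma}\pi\{1+\log(2\pi N)\}.$$

Differentiating $\|e^{-tZ}\xi\|^2$ in $t$ shows that

$$\|F^{-1}\|\le e^{\|\operatorname{Re}Z\|}\le(2\pi eN)^{2\gamma/\pi}. \tag{A.4}$$

*Step 3: conclusion.* Take $\xi=(d_i)$ and $\zeta=F^{-1}\xi$. By (A.3),

$$\|\xi\|^4=|\xi^*F\zeta|^2\le9q(\xi)q(\zeta),\qquad(1-\sin\gamma)q(\zeta)\le|\zeta^*\xi|\le\|F^{-1}\|\,\|\xi\|^2.$$

So $\sum d_i^2\le C\|F^{-1}\|q(\xi)$. The sums defining $q(\xi)$ telescope, and (A.1) gives

$$q(\xi)=\|\mu_N-\mu_0\|^2+\|w_N-w_0\|^2\le C\|y\|^2.$$

Now use (A.4) and $\|a_i\|^2\le Cd_i^2$. □

**Proof of Theorem 5.2.** Let $h=g-P_{4^m}g$, and define $h_J$ as in (2.2). The map $g\mapsto g_J$ is linear and fixes $V_J$, so $g_J-g=h_J-h$ for $J\in\mathcal J_m$. The function $Th_J$ is the fit of Theorem 5.1 for $y=Th$ and the spaces $TV_J$ and $B_J$.

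By Assumption 3.2, $\|y\|_W\le C4^{-mr}\|h\|$, and $\|v\|\le C4^{mr}\|Tv\|_W$ on $V_{4^{m+1}}$. Thus (A.1) gives $\|h_J\|\le C\|h\|$. For any $J(0)\le\cdots\le J(k)$ in $\mathcal J_m$, Theorem 5.1 gives

$$\sum_{i=1}^k\|h_{J(i)}-h_{J(i-1)}\|^2\le Ck^{2\kappa}\|h\|^2,\qquad\kappa=\gamma_m/\pi. \tag{A.5}$$

List $\mathcal J_m$ as $J(0)\le\cdots\le J(2^p)$, where $N_m\le 2^p<2N_m$, repeating the last value as necessary. For $0\le l\le p$, divide the index range into $2^l$ equal intervals. Each $h_{J(i)}-h_{J(0)}$ is a sum of increments over such intervals, with at most one for each $l$. At each $x$, the largest increment at level $l$ is bounded by the square root of the sum of the squared increments at that level. By (A.5),

$$\Big\|\max_i|h_{J(i)}-h_{J(0)}|\Big\|\le C\|h\|\sum_{l=0}^p2^{l\kappa}.$$

Finally, $2^{l\kappa}\le2\sum_{2^{l-1}<j\le2^l}j^{\kappa-1}$, so the last sum is at most $4\Lambda(N_m,\gamma_m)$. □

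**Lemma A.1.** *Let Assumptions 3.1–3.5 hold, and write $J=J_n$. Then $\|g_J-g\|\le CJ^{-s}$ and $\sup_x\sigma_n(x)\le Cu_nJ^{-s}$. For every $x$, $\sigma_n(x)\asymp u_nJ^{-s}$ and $s_n(x)/\sigma_n(x)\to_p1$. For any fixed points, the bounded Lipschitz distance between the law of*

$$\big(\{\hat g_n(x_l)-g_J(x_l)\}/\sigma_n(x_l)\big)_{l\le L}$$

*and $\mathbf N(0,\Sigma_n)$ tends to zero.*

**Proof.** *Population quantities.* The smallest singular value of $S$ is at least $cJ^{-r}$. Comparison with $P_Jg$ in (2.2) gives

$$\|Q_JT(g-g_J)\|_W\le\|T(g-P_Jg)\|_W\le CJ^{-r-s}.$$

It follows that $\|g_J-P_Jg\|\le CJ^{-s}$, and hence $\|g_J-g\|\le CJ^{-s}$.

Write $\phi=\phi_x$. We have $n\sigma_n^2(x)\asymp\|\phi\|^2$ and

$$\|\phi\|=\sup_{0\ne v\in V_J}\frac{|v(x)|}{\|Q_JTv\|_W}\le CJ^{r+1/2}.$$

For the reverse bound, take $v=\sum_{\delta J\le j<J}\psi_j(x)\psi_j$. For small $\delta=\delta(x)$ and large $J$, Assumption 3.1 gives $v(x)=\|v\|^2\ge c_xJ$. Assumption 3.2 gives $\|Tv\|_W\le C(\delta J)^{-r}\|v\|$. This proves the claims about $\sigma_n$.

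*Estimation of $\phi$.* For nonrandom unit vectors $a$ of the appropriate dimensions, each of $(\hat S-S)a$, $(\hat S-S)'a$ and $(\hat G-I)a$ has mean squared norm at most $CJ/n$. Summing over a basis gives

$$\|\hat S-S\|+\|\hat G-I\|=O_p(J/\sqrt n)=o_p(J^{-r}).$$

For an arbitrary vector $\zeta$, set $d=(\hat S'\hat G^{-1}\hat S)^{-1}\hat S'\hat G^{-1}\zeta$ and $z=\hat G^{-1}(\zeta-\hat Sd)$, so that $\hat S'z=0$. With probability tending to one, $\|d\|\le CJ^r\|\zeta\|$ and $\|z\|\le C\|\zeta\|$ for all $\zeta$.

Let $h=(S'S)^{-1}\psi(x)$. Then $\phi=Sh$, $\|h\|\le CJ^r\|\phi\|$, and $\hat\phi_x'\zeta=\phi'Sd$. Therefore

$$(\phi-\hat\phi_x)'\zeta=\phi'(\hat S-S)d+\phi'(\hat G-I)z-h'(\hat S-S)'z.$$

The bounds for nonrandom vectors now give

$$\|\hat\phi_x-\phi\|=O_p\big(J^r\sqrt{J/n}\big)\|\phi\|=o_p(J^{-1/2})\|\phi\|. \tag{A.6}$$

*Linearization.* Let $\hat\xi=\mathbb E_n[b(W)(Y-g_J(X))]$, so that $\hat g_n(x)-g_J(x)=\hat\phi_x'\hat\xi$. We have $S'E\hat\xi=0$ and $\|\hat\xi\|=O_p(\sqrt{J/n}+J^{-r-s})$. By (A.6), replacing $\hat\phi_x$ by $\phi$ causes an error of

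$$\sigma_n(x)\,O_p\big(J^{r+1}/\sqrt n+J^{1/2-s}\big)=o_p(\sigma_n(x)).$$

The term $\mathbb E_n[\phi'b(W)(g-g_J)(X)]$ has mean zero and variance at most $CJ^{1-2s}\|\phi\|^2/n$. Thus

$$\hat g_n(x)-g_J(x)=\mathbb E_n[U\phi'b(W)]+o_p(\sigma_n(x)).$$

Since $E[U\phi'b(W)]^4\le CJ\|\phi\|^4$ and $J/n\to0$, Lyapunov's condition holds. The joint claim follows from the Cramér–Wold device along subsequences on which $\Sigma_n$ converges.

*Standard errors.* The fourth-moment bound also gives $\mathbb E_n[U^2(\phi'b)^2]/(n\sigma_n^2(x))\to_p1$. By (A.6), $\sup_w|(\hat\phi_x-\phi)'b(w)|=o_p(\|\phi\|)$, so $\phi$ may be replaced by $\hat\phi_x$. Moreover,

$$\sup_x|\hat g_n(x)-g_J(x)|=O_p(J^{r+1/2})\|\hat\xi\|=o_p(1),\qquad \mathbb E_n[(g-g_J)^2(\hat\phi_x'b)^2]=O_p(J^{1-2s})\|\phi\|^2.$$

So $U$ may be replaced by the residual $Y-\hat g_n(X)$. □

**Proof of Theorem 3.1.** By Lemma A.1, it suffices to show that $J_n^s|g_{J_n}-g|/u_n\to0$, almost everywhere for part (1) and in measure for part (2). Part (2) follows from $\|g_J-g\|\le CJ^{-s}$.

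For part (1), Theorem 5.2 and Assumption 3.3 give

$$\int_0^1\sum_{m:N_m\ge1}\left(\frac{4^{ms}\max_{J\in\mathcal J_m}|g_J(x)-g(x)|}{\Lambda(N_m,\gamma_m)}\right)^2dx\le C\sum_m4^{2ms}\|g-P_{4^m}g\|^2<\infty.$$

The summands on the left therefore tend to zero almost everywhere. That is, $g_{J_n}(x)-g(x)=o(\Lambda_nJ_n^{-s})$ for almost every $x$. □

The next four lemmas concern one block of Section 4.1 with $m\ge5$. We abbreviate $\gamma=\gamma_m$ and $\Lambda(\cdot)=\Lambda(\cdot,\gamma)$.

**Lemma A.2.** *Let $0\le k<N$, let $v=\sum_{l>k}a_le_l$ with real $a_l$, and put $p(z)=\sum_{l>k}a_lz^l$. Let $v_{>k}$ be the orthogonal projection of $v$ on $\operatorname{span}\{\epsilon_l:l>k\}$. Then*

$$\|v\|^2\le\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\mathrm it}|^{2\kappa}|p(e^{\mathrm it})|^2dt\le\frac{\|v_{>k}\|^2}{\cos^2\gamma}.$$

*Consequently, $|\langle w,v\rangle|\le\|w\|\,\|v\|\sin\gamma$ for all $w\in\operatorname{span}\{\epsilon_l:l\le k\}$.*

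**Proof.** On the unit circle with normalized measure, put $q=p(z)(1-\bar z)^\kappa$ and $\tilde q=p(z)(1-z)^\kappa$. The coordinates of $v$ are the Fourier coefficients of $q$ at positive frequencies. This gives the first inequality.

The function $\tilde q$ has only frequencies above $k$, and $|\tilde q|=|q|$. Since $|\arg(1-z)|\le\pi/2$, the arguments of $q$ and $\tilde q$ differ by at most $\pi\kappa=\gamma$. Hence

$$\|q\|^2\cos\gamma\le\operatorname{Re}\langle q,\tilde q\rangle\le\|v_{>k}\|\,\|q\|.$$

This is the second inequality. Together they give $\|v-v_{>k}\|\le\|v\|\sin\gamma$, which proves the last claim. □

**Lemma A.3.** *$\|D\|\le C$.*

**Proof.** Let $v=\sum_{l=1}^Na_le_l$, write $p(t)$ for $\sum_l a_le^{\mathrm ilt}$, and put $t_j=2\pi j/N$. Then

$$Dv(x)=N^{1/2-\kappa}\sum_{j=1}^{N/256}j^{\kappa-1}\operatorname{Re}\big[(1-e^{-\mathrm it_j})p(t_j)\big]\cos(2\pi Nx)\cos\pi jx.$$

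The functions of $x$ in this sum are orthogonal, so

$$\|Dv\|^2\le CN^{-1}\sum_jt_j^{2\kappa}|p(t_j)|^2.$$

Let $|t|$ denote distance to $2\pi\mathbb Z$. The de la Vallée Poussin kernel $\mathcal V$ reproduces trigonometric polynomials of degree $N$ and satisfies $|\mathcal V(t)|\le CN(1+N|t|)^{-2}$. By the Cauchy–Schwarz inequality,

$$|p(t_j)|^2\le C\int_{-\pi}^\pi|\mathcal V(t_j-t)|\,|p(t)|^2dt.$$

Because $2\kappa\le2\bar\gamma/\pi<1$, we have $t_j^{2\kappa}\le|t|^{2\kappa}+|t_j-t|^{2\kappa}$ and

$$\sum_jt_j^{2\kappa}|\mathcal V(t_j-t)|\le CN\big(|t|^{2\kappa}+N^{-2\kappa}\big).$$

Also $\sup|p|^2\le(N/2\pi)\int|p|^2$. So the arc $|t|<1/N$ carries less than half of $\int|p|^2$, and $N^{-2\kappa}\int|p|^2\le2\int|t|^{2\kappa}|p|^2$.

These bounds give $\|Dv\|^2\le C\int|t|^{2\kappa}|p|^2$. Lemma A.2 with $k=0$ bounds this by $C\|v\|^2$. □

**Lemma A.4.** *Each $f_k$, and each partial sum of its cosine series, is bounded in absolute value by $CN^{1/2-\kappa}$ on $[0,1]$.*

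**Proof.** On a dyadic interval of $2^i$ indices, the Rudin–Shapiro signs are, up to a common sign, the coefficients of one of the two Rudin–Shapiro polynomials of that length. These are bounded by $2^{(i+1)/2}$ on the unit circle (Rudin 1959). Any interval splits into dyadic intervals, with at most two of each length. So a sum of $i$ consecutive functions $\epsilon_l$ is bounded by $C\sqrt i$.

We have $f_k=\sum_{i=0}^{k-1}\omega_i\epsilon_{k-i}$, where

$$\omega_i=c_0+\cdots+c_i=\prod_{j=1}^i(1-\kappa/j)\le(i+1)^{-\kappa},\qquad0\le\omega_{i-1}-\omega_i\le i^{-1-\kappa}.$$

For $1\le k'\le k$, summation by parts gives

$$\Big|\sum_{i<k'}\omega_i\epsilon_{k-i}(x)\Big|\le C\sum_{i=1}^Ni^{-1/2-\kappa}+CN^{1/2-\kappa}\le CN^{1/2-\kappa}.$$

Each partial sum of the cosine series of $f_k$ is one such sum or a difference of two. □

**Lemma A.5.** *For every $x\in[0,1]$,*

$$\max_{1\le k\le N}v_k(x)-\min_{1\le k\le N}v_k(x)\ge cN^{1/2-\kappa}\,|\cos2\pi Nx|\,\Lambda(N).$$

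**Proof.** Put $N'=N/256$, an even integer. Since $\max(|\cos t|,|\cos2t|)\ge1/2$,

$$2K(x,x)\ge\sum_{j\le N'/2}\big[j^{\kappa-1}\cos^2\pi jx+(2j)^{\kappa-1}\cos^22\pi jx\big]\ge\frac{\Lambda(N'/2)}8\ge\frac{\Lambda(N')}{16}.$$

Also $|\partial_yK|\le\pi N'\Lambda(N')$, and some point $2k/N$ lies within $1/N$ of $x$ modulo 2. Hence

$$\max_kK(x,2k/N)\ge\Big(\frac1{32}-\frac\pi{256}\Big)\Lambda(N')\ge c\Lambda(N).$$

The average of $K(x,2k/N)$ over $1\le k\le N$ is zero, so its minimum is nonpositive. □

**Proof of Theorem 4.1.** We write the proof for $\nu=1$. The isometry used when $\nu>1$ changes only the constants in the derivative bounds.

*The design.* We have $(I-D)^{-1}=I+D$. By Lemma A.3, all singular values of $T$ on $H_m$ lie between $c\lambda N^{-r}$ and $C\lambda N^{-r}$. This gives Assumption 3.2. Define

$$f_{XW}(x,w)=1+\sum_{m\ge0}\ \sum_{4^m\le j<4^{m+1}}\psi_j(x)(T\psi_j)(w).$$

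By the Cauchy–Schwarz inequality, a derivative of order $l\geq0$ of the $m$th term is bounded by $C_l\lambda N^{1+l-r}$. Each term integrates to zero in either variable. Since $r>1$, part (2) holds for small $\lambda$, and $T$ is the conditional expectation operator of this density. Assumption 3.1 follows.

Let $N<J\le4N$. The operator $I-D$ maps $V_J\cap H_m$ onto itself. If $m<5$ or $J\le3N$, then $TV_J=V_J$ and $\theta_J=0$. If $J=3N+k$, then $\sin\theta_J$ is the supremum of $|\langle Rw,w'\rangle|$ over $w$ and $w'$ in the unit balls of $\operatorname{span}\{\epsilon_l:l\le k\}$ and $\operatorname{span}\{\epsilon_l:l>k\}$, respectively. Since $R^{-1}w'\in\operatorname{span}\{e_l:l>k\}$, Lemma A.2 gives $\theta_J\le\gamma_m$. This is Assumption 3.4.

*The function.* For large $m$, let $\delta_m=\max\{u_n/\Lambda_n:J_n\in\mathcal J_m\}$. Then $\delta_m\to0$. Choose a set $\mathcal M$ of large integers, consisting of infinitely many pairs $\{m,m+1\}$, with $\sum_{m\in\mathcal M}\delta_m^{1/2}<\infty$. In (4.1), put $\alpha_m=\delta_m^{1/2}$ for $m\in\mathcal M$ and $\alpha_m=0$ otherwise.

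By Lemma A.4, the component of $g$ in $H_m$ and its partial sums are bounded by $C\alpha_mN^{-s}$. By Bernstein's inequality for trigonometric polynomials, its derivatives up to order $s$ are bounded by $C\alpha_m$. Part (3) and Assumption 3.3 follow, and this completes part (1).

*The bias.* We claim that, for $1\le k\le N$,

$$g_{3N+k}=P_Ng+\alpha_mN^{-s-1/2+\kappa}(f_k+v_k-v_0). \tag{A.7}$$

The right side belongs to $V_{3N+k}$. Since $Df_k=v_k-v_0$ and $Df_N=0$, its difference from $g$ is a multiple of $(I+D)(f_N-f_k)$ plus components in later blocks. The operator $T$ maps $(I+D)(f_N-f_k)$ to a multiple of $R\sum_{l>k}e_l$, which is orthogonal to $V_{3N+k}$. The images of the later blocks are also orthogonal to $V_{3N+k}$. So the criterion in (2.2) vanishes, which proves (A.7).

Lemmas A.4 and A.5 bound the oscillation of (A.7) in $k$ from below. For every $x$, they give

$$\max_{1\le k\le N}|g_{3N+k}(x)-g(x)|\ge\alpha_mN^{-s}\big\{c\,|\cos2\pi Nx|\,\Lambda(N,\gamma_m)-C\big\}. \tag{A.8}$$

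The functions $\cos t$ and $\cos4t$ have no common zero, so $\max(|\cos t|,|\cos4t|)\ge c>0$. Fix $x$. Each pair in $\mathcal M$ therefore contains an $m$ with $|\cos(2\pi4^mx)|\ge c$. Also $\Lambda(N,\gamma_m)\ge\log N\to\infty$.

For each large such $m$, choose $n$ so that $J_n=3N+k$ attains the maximum in (A.8). This is possible because $J_n$ takes all large values. Since $\Lambda_n\le3\Lambda(N,\gamma_m)$, Lemma A.1 gives $\sigma_n(x)\le C\delta_mN^{-s}\Lambda(N,\gamma_m)$. Along these $n$,

$$\frac{|g_{J_n}(x)-g(x)|}{\sigma_n(x)}\ge c\,\delta_m^{-1/2}\to\infty.$$

By Lemma A.1, $\hat g_n(x)-g_{J_n}(x)=O_p(\sigma_n(x))$ and $s_n(x)/\sigma_n(x)\to_p1$. This proves part (4). □

**Proof of Corollary 5.3.** Put $\gamma=\arccos(1/M)$. Let $\mathcal X_k$ be the range of $S_k$, and let $\mathcal B_k=(\ker S_k)^\perp$. For $v\in\mathcal X_k$ we have $\|v\|=\|S_kQ_kv\|\le M\|Q_kv\|$. The fit for $y=f$ is $S_kf$. Theorem 5.1 and the dyadic argument following (A.5) give the upper bound.

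For sharpness, it suffices to consider $N=4^m$ with $m\ge5$. Use the block of Section 4.1 with angle $\gamma$, and choose a constant $c>0$ with $\|cD\|\le1$. The map

$$\iota v=\big(cDv,\ (I-c^2D^*D)^{1/2}v\big)$$

is an isometry from $H^+$ into $L_2[0,1]\oplus L_2[0,1]$, which we identify with $L_2[0,2]$. Follow $\iota e_1,\ldots,\iota e_N$ by an orthonormal basis of their orthogonal complement.

By Lemma A.2, $\|w+v\|\ge\|w\|\cos\gamma$ for $w\in\operatorname{span}\{e_l:l\le k\}$ and $v\in\operatorname{span}\{e_l:l>k\}$. So the partial sum operators of this basis have norms at most $M$.

Take $f=\iota f_N$, whose norm is at most $CN^{1/2-\kappa}$ by Lemma A.4. On $[0,1]$, $S_kf=c(v_k-v_0)$. Lemma A.5 gives $\|\max_{k\le N}|S_kf|\,\|\ge c'N^{1/2-\kappa}\Lambda(N,\gamma)$. Rescaling $[0,2]$ to $[0,1]$ completes the proof. □
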